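# CONVERGENCE ANALYSIS OF NON-ABSORBING TSETLIN MACHINES: A WATER-FILLING LAW FOR LARGE GRANULARITY AND DEEP AUTOMATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence proofs for multi-clause Tsetlin Machines (TMs) work by finding an absorbing state. No such state exists when the clauses are too few for the voting target $T$, or when labels are wrong. This paper determines what the TM does then, for positive-polarity clauses, a sufficiently large fixed granularity $s$, and automaton depth $N\to\infty$. The target is any non-constant Boolean function with $n\ge2$ positive inputs. Every input has positive probability, labels are correct except possibly for rare false 1s, and there are $m\le n(T-1)$ clauses. We prove that in the long run every clause is a minterm. Within each connected component of the positive inputs, the votes are within $O(\sqrt{T\log T})$ of the allocation that minimizes the expected squared distance to $T$. This allocation is given by water-filling. When the positive inputs are connected, as for every monotone function, there is an explicit sharp threshold on $m/T$: above it the TM is correct on every input, and below it the rarest patterns lose all their clauses. In this regime, the threshold settles a conjecture of Zhang, Jiao and Granmo on learning OR with $T>m/2$.

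## 1 INTRODUCTION

A Tsetlin Machine (Granmo, 2018) classifies Boolean inputs by a vote of $m$ conjunctive clauses. Each literal of each clause is controlled by a Tsetlin Automaton (TA) (Tsetlin, 1961). Feedback on a positive sample weakens as its vote approaches a target $T$, which is meant to spread the clauses over the sub-patterns of the class. The algorithm specifies no loss function. Shende et al. (2026) take this as a reason to replace its update rule.

Zhang et al. (2022) analyzed one input bit, including the stationary distribution under noise. Jiao et al. (2021; 2023) studied AND, OR and XOR through absorbing states, and Belaid et al. (2025) proved convergence for a simplified learner with independent literals. Our starting point is Zhang et al. (2026), who extend the absorbing-state analysis to $k$ bits and irrelevant variables. They identify two situations without an absorbing state: wrong labels, and a target $T$ that is too large. For OR with $T>m/2$, their Remark 2 conjectures that the TM still learns unless $T$ is too close to $m$. Their analysis does not say where the clauses go in either situation.

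This paper answers that question for large fixed $s$ and deep automata, under Assumption 1 below. The clauses solve an optimization problem. Within each connected component of the sub-patterns, they divide themselves so as to minimize a squared loss, approximately and from any initial state (Theorem 1). If the sub-patterns are connected and equally likely, the division is exactly balanced (Theorem 2). For connected sub-patterns, we also obtain the number of clauses needed to learn without absorption (Theorem 3). This decides the OR conjecture for each input distribution, and shows that rare wrong labels can make irrelevant bits exponentially expensive.

Granmo (2018) described the balancing of clauses qualitatively, and Helin et al. (2025) derived an equilibrium vote for a single noisy input by equating feedback probabilities. The allocation of automata to resources goes back to Ginzburg et al. (1964). Reducing deep automata to a chain on their actions is due to Volkonskii (1965) and Gurvich (1975), and is standard in metastability (Freidlin & Wentzell, 1984; Beltrán & Landim, 2010). In a TM, the automata of a clause are coupled, and the reduced chain is in general not reversible. We handle this with a Lyapunov function built from nearly harmonic weights. Its insensitivity to holding times is related to the no-pumping principle of Rahav et al. (2008).

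## 2 NOTATIONS OF THE TM

**Data.** Let $f:\{0,1\}^k\to\{0,1\}$ be non-constant. Its positive inputs are called *sub-patterns* and form a set $\mathcal P$ of size $n\ge2$. Samples are independent, and input $x$ has probability $p_x>0$. Sub-patterns are always labelled 1. A negative input $x$ is wrongly labelled 1 with probability $\eta_x$, which may be zero. Put
$$p_*=\min_{a\in\mathcal P}p_a,\qquad h(S)=\sum_{a\in S}1/p_a,\qquad h=h(\mathcal P).$$

Two sub-patterns are *adjacent* if they differ in one bit. The *components* are those of the resulting graph, and $f$ is *connected* if there is only one. Monotone functions are connected, and adding irrelevant bits preserves connectedness.

**Training.** We use the positive-polarity TM of Zhang et al. (2026), with $s\ge2$. Each of the $2km$ TAs has a level in $\{1,\dots,2N\}$, and its literal is included if the level exceeds $N$. A clause *fires* on $x$ if all its included literals are true on $x$. Let $v(x)$ be the number of firing clauses. Each clause is independently selected with probability
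$$u_1=\frac{T-\min(T,v(x))}{2T}\ \text{ if the label is 1},\qquad u_2=\frac{T+\min(T,v(x))}{2T}\ \text{ if it is 0}.$$
A selected clause is updated as follows, with levels clipped to their range.

- **Type I (label 1).** The TAs move independently. If the clause fires and the literal is true, the level rises by one with probability $1-1/s$. For every other TA, the level falls by one with probability $1/s$.
- **Type II (label 0).** If the clause fires, every false literal rises by one.

At test time, the TM outputs 1 when at least $Th$ non-empty clauses fire.

An input is *active* if it can be labelled 1 and has fewer than $T$ votes. A clause is *exact* if it is the minterm of a sub-pattern, and *void* if it includes a literal and its negation.

**Assumption 1.** *The TM has no absorbing state, $1\le m\le n(T-1)$, and $\eta_x\le1/s$ for all negative $x$.*

A state is absorbing exactly when no clause fires on a negative input and no input is active. Sufficiency is clear, and Type II feedback shows that the first condition is necessary. If an absorbing state had an active input $x$, every clause would have to be the minterm of $x$. Another sub-pattern would then be active and would lower an included literal, a contradiction. Thus there is no absorbing state if some $\eta_x>0$, or if $m$ clauses without false positives cannot give $T$ votes to every sub-pattern.

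**Long-run events.** An event *holds in the long run* if there is $s_0=s_0(f,p,m,T)$ with the following property. For every $s\ge s_0$, all sufficiently large $N$ and every initial state, its probability at time $t$ tends, as $t\to\infty$, to a limit of at least $1-e^{-N/T}$. The required $N$ may depend on all other parameters.

**Water-filling.** When all clauses are exact, write $v_a=v(a)$ and $v(S)=\sum_{a\in S}v_a$. Define
$$L(v)=\sum_{a\in\mathcal P}p_a(1-v_a/T)^2,\qquad r_a=p_a(T-v_a),\qquad R=\sum_{a\in\mathcal P}r_a .$$
Suppose a component $K$ holds $M<|K|T$ clauses. Its *level* $\lambda_K\in(0,T\max_Kp_a]$ and its *water-filling allocation* $v^*$ are defined by
$$v_a^*=(T-\lambda_K/p_a)_+,\qquad\sum_{a\in K}v_a^*=M.\tag{1}$$
By the Lagrange conditions, $v^*$ is the unique minimizer of $L$ among non-negative real vectors with the given component totals.

**Example:** Take OR with $p_{10}:p_{01}:p_{11}=9:9:1$ and $T=100$. Then $v^*=(90,90,10)$ for $m=190$, and $v^*=(80,80,0)$ for $m=160$.

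## 3 CONVERGENCE ANALYSIS OF THE CLAUSE ALLOCATION

**Theorem 1.** *There is a constant $C=C(f,p)$ such that, under Assumption 1, the following event holds in the long run.*

1. *Every clause is exact, and every sub-pattern has at most $T-1$ votes.*
2. *$|v_a-v_a^*|\le C\sqrt{T\log T}$ for all $a\in\mathcal P$, where $v^*$ is given by Eq. (1) for the current component totals.*
3. *$v_a=0$ for every component $K$ and every $a\in K$ with $p_aT\le\lambda_K-C\sqrt{T\log T}$.*

For connected $f$, the only component holds all $m$ clauses, so $v^*$ is determined by $p$, $m$ and $T$.

The proof uses six lemmas. Lemmas 1–4 reduce the TM to a chain on vote vectors. Lemma 5 locates the stationary distribution of that chain, and Lemma 6 removes the last clauses from rare sub-patterns. Assumption 1 is in force throughout.

Call a state *full* if every clause is exact, all $v_a\le T-1$, and every included literal has level $2N$. Call it *pure* if, in addition, every excluded literal has level 1. The constants $C_0,C_1,\kappa$ below depend only on $f,p,m,T$.

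**Lemma 1.** *From every state, the expected time to reach a pure state is $O(C_0^N)$. The implied constant may depend on $s$ and $\eta$, but not on $N$.*

The proof is in Appendix A. Next we study departures from full states. Let $D$ be the sum, over all clauses and bits, of $2N$ minus the larger of the two levels for that bit. A *round* starts in a full state and ends at the first later time with $D=0$. Its *cost* $X$ counts the decrements of levels and the wrong labels since its start.

**Lemma 2.** *Let $N\ge2$ and $\kappa s\ge1$. Take $N'=N$ for a round from a full state, or $N'=2N-1$ for a round from a pure state. Let $\tau$ be the first time at which the round ends or $X\ge N'$.*

- *(a) While $X<N$, no clause changes and no excluded literal rises.*
- *(b) From a pure state, while $X<2N-1$, actions change in at most one bit of one clause. If the round ends at such a cost, the state is full. Its clauses are unchanged, except that one may have moved to an adjacent sub-pattern that had at most $T-2$ votes.*
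- *(c) $\Pr(X_\tau\ge N')\le2(\kappa s)^{-N'}$ and $\mathbb E\tau\le C_1$.*

The proof is in Appendix B. Now observe the TM only in pure states. By symmetry among clauses, the vote vector is then a Markov chain on
$$\mathcal V=\{v\in\{0,\dots,T-1\}^{\mathcal P}:v(\mathcal P)=m\}.$$
For $v'\ne v$, let $Q(v,v')$ be $s^N$ times its transition probability. Write $v^{ab}$ for $v$ with one clause moved from $a$ to $b$. This move is *regular* if $a,b$ are adjacent, $v_a\ge1$ and $v_b\le T-2$. Put $r_b'=r_b-p_b$ and
$$\rho_{ab}(v)=\frac{R-r_a}{r_a}\cdot\frac{r_b'}{r_a+r_b'}.\tag{2}$$

**Lemma 3.** *For every $\delta>0$, all $s\ge s_0(f,p,m,T,\delta)$ and all large $N$, each regular move satisfies*
$$e^{-\delta N}\rho_{ab}(v)^N\le Q(v,v^{ab})\le e^{\delta N}\rho_{ab}(v)^N.$$
*The sum of $Q(v,v')$ over all other $v'\ne v$ is at most $\delta^N$.*

The proof is in Appendix C. The first factor in Eq. (2) comes from eroding a literal, and the second from building up its negation.

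**Lemma 4.** *For large $s$ and then large $N$, the law of the TM converges to a stationary distribution $\Pi$ from every initial state. Let $\pi$ be the law of $v$ under $\Pi$, conditioned on the state being pure. For every function $V$ on $\mathcal V$,*
$$\sum_v\pi(v)\sum_{v'\ne v}Q(v,v')\,[V(v')-V(v)]=0.\tag{3}$$
*For every $E\subseteq\mathcal V$,*
$$\Pi(\text{all clauses are exact and }v\in\mathcal V\setminus E)\ge1-C_1\pi(E)-e^{-2N}.$$

**Proof of Lemma 4:** By Lemma 1, each recurrent class contains a pure state. Pure states have self-loops, so the law converges. The restriction of $\Pi$ to pure states is invariant for the observed chain, which gives Eq. (3).

The $\Pi$-mass of any set is the sum, over pure states $\omega$, of $\Pi(\omega)$ times the expected time spent in the set during an excursion from $\omega$ to the next pure state. Apply Lemma 2 with $N'=N$. The clauses are unchanged before $\tau$, and the excursion ends at $\tau$ unless $X_\tau\ge N$. By Lemmas 1 and 2, the expected time after $\tau$ is $O((C_0/\kappa s)^N)$. This is at most $e^{-2N}$ for large $s$ and $N$. ■

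A *slice* is the set of vectors in $\mathcal V$ with given component totals. Regular moves preserve slices. Put $\Lambda=20T^2/p_*$.

**Lemma 5.** *Fix a slice $\Sigma$, a component $K$ with level $\lambda$, and a value $p^\circ$ taken by $p$ on $K$. Put*
$$B=\{b\in K:p_b<p^\circ\},\qquad G=K\setminus B,\qquad\mu=\min(\lambda,p^\circ T),$$
*and suppose that $p_bT<\lambda$ on $B$. Let $\Delta\ge\sqrt{T\log T}$, $A\ge10(2n+3)$ and $g=A\Delta$. If Lemma 3 holds with $\delta\le1/T$, then for large $N$,*
$$\pi\Big(\Sigma,\ v(B)\le\Delta,\ \min_{a\in G}r_a\le\mu-4gh\Big)\le\Lambda^{3N}\Big[T^{-A^2N/4}+\delta^N+\pi\big(\Sigma,\ v(B)>\Delta\big)\Big].$$

The proof is in Appendix D. The lemma says that once the rarer sub-patterns hold few clauses, none of the others stays overfilled. This holds even if clauses must travel through the rare ones.

**Lemma 6.** *Consider a connected graph with $d$ vertices and symmetric edge weights $c_{ab}\ge c_0>0$. Let $y_a\in[0,1]$, let $\phi_a\in(0,1]$ with $\max\phi_a=1$, and let $\gamma\ge1$. Suppose that for every vertex set $U$,*
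$$\sum_{\text{edges }ab:\ a\in U,\ b\notin U}c_{ab}\Big(\frac{y_a}{\gamma\phi_a}-\frac{\gamma y_b}{\phi_b}\Big)<c_0 .$$
*Then $y_a\le2(2\gamma^2)^d\phi_a$ for all $a$.*

**Proof of Lemma 6:** Put $Z_a=1+y_a/\phi_a$. If $Z_a>2\gamma^2Z_b$, the bracket for $ab$ is at least 1. Hence consecutive values in the sorted list of the $Z_a$ have ratio at most $2\gamma^2$, since otherwise the vertices above the gap would violate the hypothesis. The smallest value is at most 2. ■

**Proof of Theorem 1:** Since $T\ge2$, we can choose $A=A(f,p)\ge10(2n+3)$ with $T^{-A^2/4}\le\Lambda^{-4n-4}$. Take $\delta=\Lambda^{-4n-4}$ in Lemma 3. Fix a slice $\Sigma$ and a component $K$.

*Concentration.* Apply Lemma 5 to the values $p^\circ$ on $K$ in increasing order, stopping at the first with $p^\circ T\ge\lambda$. At stage $i$, use
$$\Delta_i=(1+4Ah^2)^{i-1}\sqrt{T\log T}.$$
Write $B_i$ for the set $B$ at that stage, so $B_1$ is empty. Suppose that $v(B_i)\le\Delta_i$ and $r_a>\mu-4gh$ on $G$.

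- Before the last stage, $\mu=p^\circ T$. Thus $v_a<4gh/p_a$ whenever $p_a=p^\circ$, and so $v(B_{i+1})\le\Delta_{i+1}$.
- At the last stage, $\mu=\lambda$. Thus $v_a<v_a^*+4gh/p_a$ on $G$, and $\sum_K(v_a-v_a^*)_+\le\Delta_{i+1}$. Since $v(K)=v^*(K)$, we get $\max_K|v_a-v_a^*|\le\Delta_{i+1}$.

Let $\beta_1=0$, and let $\beta_{i+1}$ be the $\pi$-mass of the vectors in $\Sigma$ for which the conclusion of stage $i$ fails. Lemma 5 gives $\beta_{i+1}+\delta^N\le\Lambda^{4N}(\beta_i+\delta^N)$ for large $N$. There are at most $n$ stages. Put $\Delta_*=\Delta_{n+1}$, and call $v$ *near* if $\max_{\mathcal P}|v_a-v_a^*|\le\Delta_*$. Summing over slices and components gives
$$\pi(v\text{ is not near})=O(\Lambda^{-4N}).\tag{4}$$

*Empty sub-patterns.* Let $A'=A'(f,p)$ be large, and suppose that $a_0\in K$ has $p_{a_0}T\le\lambda-A'\Delta_*$. In particular, $\Delta_*\le T/A'$. Define $r_a^*$ and $R^*$ from $v^*$. On $K$ we have $r_a^*=\min(p_aT,\lambda)$, the maximum of $r_a^*$ is $\lambda$, and both $r_a^*$ and $R^*-r_a^*$ lie in $[p_*T,T]$. Put
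$$w(r)=\frac{r^2}{R^*-r},\qquad\phi_a=\frac{w(r_a^*)}{w(\lambda)},\qquad c_{ab}=\frac{r_a^*r_b^*}{(r_a^*+r_b^*)\,w(\lambda)}\ge\frac{p_*^2}{2}.$$
At a near vector in $\Sigma$, every adjacent move in $K$ from an occupied sub-pattern is regular. By Eq. (2), its rate is within a factor $e^{\pm\varepsilon N}$ of $(c_{ab}/\phi_a)^N$. Here $\varepsilon=C_2\Delta_*/T$, and $C_2$ depends only on $p_*$ once $A'$ is large.

Let $y_a=\pi(\Sigma,\text{ near},\ v_a\ge1)$. For $U\subseteq K$, apply Eq. (3) to $V=v(U)\mathbf 1_\Sigma$. All rates are at most $\Lambda^N$. By Eq. (4), the vectors that are not near and the irregular moves together contribute at most $\Lambda^{-2N}<(p_*^2/2)^N$ in absolute value.

Lemma 6 therefore applies with weights $c_{ab}^N$, values $\phi_a^N$ and $\gamma=e^{\varepsilon N}$. Since $\phi_{a_0}\le(p_{a_0}T/\lambda)^2\le e^{-2A'\Delta_*/T}$, choosing $A'\ge nC_2+1$ gives
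$$y_{a_0}\le2^{n+1}e^{2n\varepsilon N}\phi_{a_0}^N\le2^{n+1}e^{-2N/T}.$$

Set $C=A'(1+4Ah^2)^n$. Items 2 and 3 then fail with $\pi$-probability $O(e^{-2N/T})$, and Lemma 4 completes the proof. ■

**Remark 1.** *On the event of Theorem 1,*
$$T^2\,[L(v)-L(v^*)]=\sum_ap_a(v_a-v_a^*)^2+2\sum_K\sum_{a\in K}(\lambda_K-p_aT)_+\,v_a=O(T\log T).$$
*The excess loss is therefore $O(\log T/T)$. The comparison is with allocations of exact clauses. Clauses that represent several sub-patterns jointly could achieve a lower loss, but item 1 shows that they do not persist.*

## 4 CONVERGENCE ANALYSIS FOR EQUALLY LIKELY SUB-PATTERNS

For equally likely sub-patterns, the error term disappears.

**Theorem 2.** *Suppose that Assumption 1 holds, $f$ is connected, and $p$ is constant on $\mathcal P$. In the long run, all clauses are exact and every sub-pattern has $\lfloor m/n\rfloor$ or $\lceil m/n\rceil$ votes.*

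**Proof of Theorem 2:** The reverse of a regular move is regular, and regular moves connect $\mathcal V$. To see the latter, transfer a clause from $a$ to $b$, where $v_a\ge1$ and $v_b\le T-2$, by induction on their distance. Let $a'$ be the next vertex on a shortest path. If $v_{a'}\le T-2$, move from $a$ to $a'$ first. Otherwise, transfer from $a'$ to $b$ first.

Let $i_0=\max(0,m-(n-1)(T-1))$, the least possible vote. For $i_0<i\le T-1$, put
$$w(i)=\frac{(T-i)^2}{(n-1)T-m+i}>0.$$
Let $\nu(v)$ be proportional to $\prod_a\prod_{i=i_0+1}^{v_a}w(i)$, with maximum 1. Eq. (2) becomes
$$\rho_{ab}(v)=\frac1{w(v_a)}\cdot\frac{(T-v_a)(T-v_b-1)}{2T-v_a-v_b-1}.$$
The second factor is the same for the reverse move. Hence $\nu(v)\rho_{ab}(v)=\nu(v^{ab})\rho_{ba}(v^{ab})$.

Take $\delta$ smaller than all these common values, and apply Eq. (3) to indicator functions. Lemma 6 then applies on $\mathcal V$, with the $N$-th powers of the common values as weights, $y=\pi$, $\phi=\nu^N$ and $\gamma=e^{\delta N}$. It gives
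$$\pi(v)=O\big(e^{2|\mathcal V|\delta N}\nu(v)^N\big).$$
If $v_a\ge v_b+2$, then $\nu(v^{ab})/\nu(v)=w(v_b+1)/w(v_a)\ge e^{2/T}$. Thus every unbalanced vector has $\nu(v)\le e^{-2/T}$. Taking also $\delta<1/(4T|\mathcal V|)$ and applying Lemma 4 proves the theorem. ■

**Remark 2.** *For OR with $m=7$, $T=4$ and equally likely sub-patterns, the long-run votes are a permutation of $(3,2,2)$. Zhang et al. (2026, Appendix I) report at least two clauses per sub-pattern for these $m$ and $T$, with occasional exceptions. Their experiment uses $s=4$, which we have not shown to exceed $s_0$.*

## 5 THE THRESHOLD FOR LEARNING WITHOUT ABSORPTION

Define
$$\chi=\sum_{a\in\mathcal P}\Big(1-\frac{p_*}{p_a}\Big).$$

**Theorem 3.** *Let $f$ be connected. There is $C'=C'(f,p)$ such that, under Assumption 1, the following hold in the long run.*

1. *If $m\ge\chi T+C'\sqrt{T\log T}$, the TM with $Th=1$ is correct on every input.*
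2. *If $m\le\chi T-C'\sqrt{T\log T}$, the least likely sub-patterns have no votes, and no choice of $Th$ is correct on every input.*

**Proof of Theorem 3:** The function $\lambda\mapsto\sum_a(T-\lambda/p_a)_+$ is non-increasing and $h$-Lipschitz, and it equals $\chi T$ at $\lambda=p_*T$. Take $C'=(C+1)h$.

In the first case, $\lambda\le p_*T-(C+1)\sqrt{T\log T}$. Hence every $v_a^*$ exceeds $C\sqrt{T\log T}$, and every $v_a$ is positive by Theorem 1. In the second case, item 3 of Theorem 1 applies to the least likely sub-patterns. In both cases the clauses are exact, so negative inputs have no votes. ■

**The OR conjecture.** A clause without false positives cannot fire on both $10$ and $01$. Noise-free OR therefore satisfies Assumption 1 whenever $T>m/2$ and $T\ge2$. If its sub-patterns have probabilities $p_1\ge p_2\ge p_3$, then
$$\chi=2-p_3/p_1-p_3/p_2<2.$$
Fix a ratio $T/m>1/2$ and let $m$ be large. In the long run, the TM learns OR if $\chi T/m<1$ and fails if $\chi T/m>1$. Thus, for large $s$ and deep automata, the conjecture is true on a non-empty range of ratios for each distribution.

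No ratio above $1/2$ works for all distributions. If the bits are independent and equal to 1 with probability $\beta<1/2$, then $\chi=2(1-2\beta)/(1-\beta)$, which tends to 2 as $\beta\to0$. When $\chi T/m>1$, the input $11$ has no votes and the other two sub-patterns have about $m/2$ each. The TM is trained on noise-free OR and computes XOR. For $\beta=0.1$, this happens at every ratio $T/m>9/16$.

**Wrong labels with irrelevant variables.** Take the 2-bit AND with $q\ge1$ additional independent bits, each equal to 1 with probability $\beta<1/2$. Then $n=2^q$ and
$$\chi=2^q-(1-\beta)^{-q}.$$
With correct labels, $m=T$ copies of $x_1\wedge x_2$ form an absorbing state. Now let some $\eta_x\in(0,1/s]$ be positive, however small. For large $T$ and $m\le2^q(T-1)$, Theorem 3 shows that exact long-run learning needs about $\chi T$ clauses, which is exponential in $q$. For example, with $q=2$, $\beta=1/4$ and $m=2T$, the TM rejects one sixteenth of the positive samples.

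## 6 INSIGHTS FOR PRACTICAL USAGE

In the regime studied here, $T$ controls a trade-off between frequent and rare patterns. The TM equalizes $p_a(T-v_a)$ over the sub-patterns that it keeps in a component. Raising $T$ with $m$ fixed therefore moves clauses toward frequent patterns. For connected functions, the number of clauses needed to keep every pattern depends on the imbalance $\chi$, so rebalancing the positive samples reduces it.

The results have definite limits. We give no explicit $s_0$, and it depends on $m$ and $T$. The depth $N$ is large relative to all other parameters. A single move between pure states takes exponential time in $N$, so a short training run need not be near the limit. We do not determine how clauses divide between different components, as in XOR. Negative-polarity clauses and positive inputs mislabelled as 0 are not covered.

## 7 CONCLUSIONS

For large fixed granularity and deep automata, a positive-polarity TM satisfying Assumption 1 has a predictable limit even though it never stops updating. Its clauses become minterms, and within each component their allocation approximately minimizes a squared loss. For connected functions, this locates the boundary between learning and losing rare patterns, and decides the OR conjecture in this regime. The main remaining questions are the allocation between components and the behavior at small $s$.

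## A PROOF OF LEMMA 1

We construct a path of $O(N)$ state changes that ends in a pure state. Conditional on a change, each will have probability bounded below in terms of $f,p,m,T$ alone. No state is absorbing, and non-zero transition probabilities are bounded below independently of $N$. Expected waiting times between changes are therefore bounded, and repeating the attempt proves the lemma.

**Available moves.** There are two kinds of raising move.

- A *Type I move* takes one clause firing on an active sub-pattern and raises all its true literals.
- A *Type II move* takes a negative input and raises the false literals of all clauses firing on it.

Nothing else changes in either move. Their probabilities are bounded below as required, because $1/(2T)\le u_1\le1/2$ on active inputs, $u_2\ge1/2$, and $s\ge2$. Raising moves do not alter the literal set of an exact or void clause.

Call a state *settled* if no raising move changes it. In a settled state, no clause fires on a negative input, so Assumption 1 gives an active input. Only decrements can change such a state.

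Consider a TA above level 1 such that, on every active input, its clause does not fire or its literal is false. Put $U=\sum_x\Pr(x,\text{label }1)\,u_1(x)$. The settled state changes with probability at most $2kmU/s$. It changes by lowering only this TA with probability at least $2^{-2km}U/s$. So this *lowering move* is also available.

**Stripping a clause.** Given a clause $j$ with an included literal $\ell$, repeatedly apply the first applicable rule.

1. If $j$ fires on an active sub-pattern, apply Type I moves until $j$ is its minterm, and stop. We say that $j$ is *captured*.
2. If the state is not settled, apply a raising move that changes it.
3. Lower a TA of $j$ other than those of $\ell$ and $\neg\ell$. If all of them are at level 1, stop.

Every Type II move that affects $j$ raises $\neg\ell$. After at most $N$ of them, $j$ is void. Hence there are $O(N)$ lowering moves. Levels are bounded by $2N$, so there are also $O(N)$ raising moves. If $j$ is not captured, it ends as $\ell$ or $\ell\wedge\neg\ell$ in a settled state, and it fires on no active input.

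**Step 1: make every clause exact or void.** Take a clause $j$ that is neither. If it is empty, at most $N$ Type II moves make it non-empty. Strip it. The only case left to treat is $j=\ell$. Then $\ell$ is false on every negative input, and we fix one such input $x$.

Lower $\ell$ to level $N$ and apply the Type II move for $x$, which affects only $j$. This restores $\ell$ and raises the other $k-1$ literals false on $x$. Repeat this pair of operations. After each of the first $N-1$ repetitions, the clauses are as before and the state is settled. After the $N$-th, $j$ is the minterm of the complement of $x$. That input satisfies $\ell$ and is therefore positive.

**Step 2: remove surplus clauses.** Let $\Phi=\sum_a\min(v_a,T-1)$. If $\Phi<m$, some clause $j$ is void or lies at a sub-pattern with at least $T$ votes. Since $m\le n(T-1)$, some $b$ has $v_b\le T-2$.

Strip $j$ with respect to an included literal $\ell$ that is false on $b$. If $j$ is not captured, lower $\ell$ until it is excluded. Now $j$ fires on $b$, which is still active, and we capture it there. Either way, $\Phi$ increases by one. After at most $m$ repetitions, $\Phi=m$.

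**Step 3: reach a pure state.** All clauses are now exact and all sub-patterns are active. Raise the included literals to level $2N$, and then lower the excluded ones to level 1. ■

## B PROOF OF LEMMA 2

**Part (a).** Excluding an included literal takes $N$ decrements. An exact clause fires only on its own sub-pattern, which is always labelled 1. So none of its excluded literals can rise.

**Part (b).** Start from a pure state, and consider times with $X\le2N-2$. At most one initially included literal can become excluded. Suppose it is $\ell$, in a clause $j$ at sub-pattern $a$. Let $b$ be $a$ with the bit of $\ell$ flipped. We show by induction on time that all actions outside this bit of $j$ are unchanged, and that $\ell$ and $\neg\ell$ are never both included. Under the induction hypothesis, $j$ fires only on $a$ and $b$.

Suppose first that $b$ is positive. Then $j$ receives no effective Type II feedback, so no excluded literal outside this bit rises. Each of $\ell,\neg\ell$ rises only while the other is excluded, and they cannot rise in the same step. Moreover, $\neg\ell$ can rise only if $b$ is active while $j$ fires on it. This requires that $b$ had at most $T-2$ votes initially.

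Suppose next that $b$ is negative. Then $\neg\ell$ rises only on wrong labels, of which there are at most $N-2$. It stays excluded. Since $X\le2N-2$, its level also stays below that of $\ell$. Excluded literals in other bits rise only through Type II feedback on $b$. Each such event raises $\ell$ from a level at most $N$. At least $N-1$ decrements of $\ell$ end above level $N$, so there are at most $N-1$ such events. These other literals started at level 1, so they stay excluded.

This completes the induction. When $D$ returns to zero, the stated conclusion follows.

**Part (c).** At every time $1\le t<\tau$, some Type I move decreases $D$ at no cost. If all clauses are exact, their sub-patterns are active, and we raise an included literal that is below level $2N$. Otherwise, both $\ell$ and $\neg\ell$ are excluded. If the level of $\ell$ is at least that of $\neg\ell$, use $a$. If not, part (b) shows that $b$ is an active sub-pattern, and we use $b$. The move has probability at least some $c_1=c_1(f,p,m,T)\in(0,1]$.

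Put $Y_t=(\kappa s)^{X_t}2^{D_t}\ge1$. In one step, $D$ increases by at most the increase in $X$. A wrong label has probability at most $1/s$. Given the sample and the selected clauses, decrements are independent and each has probability at most $1/s$. Hence
$$\mathbb E\big[(2\kappa s)^{X_{t+1}-X_t}\mid\text{past}\big]\le(1+2\kappa)^{2km+1}\le1+c_1/4$$
for a suitable $\kappa>0$. Thus $\mathbb EY_1\le2$. The Type I move above at least halves $Y$, so
$$\mathbb E[Y_{t+1}\mid\text{past}]\le(1-c_1/4)\,Y_t\qquad(1\le t<\tau).$$
Optional stopping gives $\mathbb EY_\tau\le2$ and $\mathbb E\tau\le1+8/c_1$. Markov's inequality finishes the proof. ■

## C PROOF OF LEMMA 3

Terms $O(1/s)$ and $O(s^{-1/2})$ below are uniform in $N$ and $\eta$.

**From full to pure.** A round from a full state reaches cost $N$ with probability at most $2(\kappa s)^{-N}$. Otherwise, it preserves the clauses and raises no excluded literal. If the state is not pure, the first step lowers an excluded literal with probability at least $p_*/(2Ts)$. The expected number of rounds until the state is pure or a round reaches cost $N$ is therefore $O(sN)$. The latter happens first with probability $O(sN(\kappa s)^{-N})$.

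**Irregular moves.** Call an excursion from a pure state *exceptional* if its first round reaches cost $2N-1$, or if a later round reaches cost $N$. A later round exists only if the first has cost at least $N$. So an excursion is exceptional with probability $O(sN(\kappa s)^{-2N})$.

After multiplication by $s^N$, this is smaller than any prescribed exponential in $N$, provided $s$ is large. By Lemma 2(b), every other excursion either preserves $v$ or makes one regular move. This proves the last assertion of the lemma.

Fix a regular move from $a$ to $b$ and a clause $j$ at $a$. Let $\ell$ be its literal that is false on $b$. Write $z,z'$ for the levels of $\ell,\neg\ell$, and put
$$\alpha=\frac{R-r_a}{2T},\qquad w=\frac{r_a}{2T},\qquad w'=\frac{r_b'}{2T}.$$
All three are at least $p_*/(2T)$.

**Lower bound.** Prescribe the following state changes, with no others in between.

1. Lower $z$ from $2N$ to $N$. The first step has probability at least $(\alpha/s)(1-O(1/s))$. Conditional on a change, each later one has probability at least $\frac{\alpha}{sw}(1-O(1/s))$.
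2. Raise $z'$ from 1 to $N+1$. Each change has conditional probability at least $\frac{w'}{w+w'}(1-O(1/s))$.
3. Raise $z'$ to $2N$. Each change has conditional probability $1-O(1/s)$.

The state is now full. For large $N$, it becomes pure with the same clauses with probability at least $1/2$. Since $\rho_{ab}=\frac\alpha w\cdot\frac{w'}{w+w'}$, the lower bound follows.

**Upper bound.** Before any clause changes, $z$ is a birth-and-death chain. Its down probability is $(\alpha+O(1/s))/s$ and its up probability is $w(1-1/s)$. Their ratio is
$$\vartheta=\frac{\alpha}{sw}\,(1+O(1/s))<1.$$
The process $\vartheta^z$ is a martingale below level $2N$. Each departure from $2N$ therefore reaches $N$ before returning with probability at most $\vartheta^{N-1}$. By Lemma 2(c), the expected number of departures before $\tau$ is at most $C_1$. So $\ell$ is the first literal to be excluded, by time $\tau$, with probability at most $C_1\vartheta^{N-1}$.

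From that moment, consider
$$Z=\zeta^{z'-1}s^{(N-z)/2},\qquad\zeta=e^{-\delta/2}\,\frac{w+w'}{w'}.$$
We may reduce $\delta$ so that $\zeta\ge1$. Initially $Z=1$. Stop when $z'=N+1$, $z=2N$, or $X\ge2N-1$.

While both literals are excluded, the expected one-step ratio of $Z$ is at most
$$1-w-w'+w'\zeta+O(s^{-1/2})<1.$$
While $N<z<2N$, it is at most $1-w+O(s^{-1/2})<1$. Hence $Z$ is a supermartingale for large $s$. When $z'$ reaches $N+1$, we have $z\le N$ and so $Z\ge\zeta^N$. This outcome has probability at most $\zeta^{-N}$. If $z$ returns to $2N$ first, excluding $\ell$ again in the same round would bring the cost to at least $2N$.

Summing over $j$, the move has probability at most $mC_1\vartheta^{N-1}\zeta^{-N}$ plus the exceptional probability. For large $s$ and then large $N$, this is at most $(e^\delta\rho_{ab}/s)^N$. ■

## D PROOF OF LEMMA 5

We first construct weights that account for clauses in transit through $B$.

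**Lemma 7.** *Consider a connected graph with at most $n$ vertices and positive symmetric edge weights $c_{ab}$. Partition its vertices into $S,B,H$, with $S$ and $H$ non-empty, and let $\gamma\ge1$. There is a function $\psi$ with values in $[0,1]$, equal to 1 on $S$ and 0 on $H$, such that the flow*
$$J_{ab}=c_{ab}(\psi_a-\psi_b)_+$$
*satisfies $\mathrm{out}(b)=\gamma\,\mathrm{in}(b)$ on $B$. If $J_S$ is the total flow out of $S$, then the total flow into $H$ is at most $\gamma^nJ_S$, and $\gamma^nJ_S\ge\min c_{ab}/n$.*

**Proof of Lemma 7:** With the other values fixed, $\mathrm{out}(b)-\gamma\,\mathrm{in}(b)$ is continuous and strictly increasing in $\psi_b$. It is non-positive at 0 and non-negative at 1. Its zero depends continuously on the other values, so Brouwer's theorem gives $\psi$.

Add the vertices of $B$ to $S$ one at a time, in decreasing order of $\psi$. Each addition multiplies the outgoing flow by at most $\gamma$. The last set has the flow into $H$ as its outgoing flow. Every edge with positive flow leaves one of these sets, so it carries at most $\gamma^nJ_S$. On a simple path from $S$ to $H$, some edge has a drop in $\psi$ of at least $1/n$. ■

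**Proof of Lemma 5:** If $\mu\le4gh$, the event in question is empty. So assume $4gh<\mu\le T$. Put
$$\varepsilon=5\Delta/T,\qquad\gamma=e^{2\varepsilon N},\qquad\theta=\frac{Ng}{2T}.$$
Then $(2n+3)\varepsilon N\le\theta\le N$. Call $v\in\Sigma$ *good* if $v(B)\le\Delta$. At a good vector, $r_b$ and $r_b'$ lie in $[p_bTe^{-4\Delta/T},\,p_bT]$ for all $b\in B$.

**Step 1: separating sets.** For $S\subseteq G$, define
$$\lambda_S=\mu-4gh+4gh(S)\in(0,\mu],\qquad F_S(v)=\sum_{a\in S}\frac{\lambda_\emptyset-r_a}{p_a}+2gh(S)^2.$$
Call $S$ *separating* at $v$ if $r_a<\lambda_S-g$ on $S$ and $r_a>\lambda_S+g$ on $G\setminus S$.

Adding $a\notin S$ changes $F_S$ by $(\lambda_S-r_a+2g/p_a)/p_a$. Removing $a\in S$ changes it by $(r_a-\lambda_S+2g/p_a)/p_a$. Hence, if $S$ is not separating, some $S'$ has $F_{S'}\ge F_S+g$.

If $S$ is separating, then each $a\in S$ has $v_a>T-\mu/p_a\ge v_a^*\ge0$. Since $v^*$ vanishes on $B$ and $v(K)=v^*(K)$, the set $G$ itself is never separating.

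**Step 2: the Lyapunov function.** For $\emptyset\ne S\ne G$, put $H=G\setminus S$. Let $\bar r_a=\lambda_S$ on $G$ and $\bar r_a=p_aT$ on $B$, and set
$$c_{ab}=\frac{\bar r_a\bar r_b}{\bar r_a+\bar r_b}.$$
Take $\psi$ from Lemma 7 on $K$ with edge weights $c_{ab}^N$. For $S=\emptyset$ take $\psi=0$, and for $S=G$ take $\psi=1$. Define
$$\xi_a=1+(e^\theta-1)\psi_a,\qquad\Psi_S=e^{\theta F_S}\prod_{b\in B}\xi_b^{v_b},\qquad\omega_S=\frac{\Psi_S}{\sum_{S'}\Psi_{S'}}.$$
Let $V=\log\sum_S\Psi_S$ on $\Sigma$, and $V=0$ elsewhere. Then $|V|=O(N)$.

At a good vector, $e^{\theta F_S}\le\Psi_S\le e^{\theta(F_S+\Delta)}$. By Step 1, every non-separating $S$ therefore has
$$\omega_S\le e^{-\theta g/2}\le T^{-A^2N/4}.\tag{5}$$

A move from $a$ to $b$ in $K$ multiplies $\Psi_S$ by $\xi_b/\xi_a$, and moves in other components leave it unchanged. Since $\log x\le x-1$, the drift of $V$ from regular moves at $v\in\Sigma$ is at most $\sum_S\omega_S\mathcal D_S$, where
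$$\mathcal D_S=(e^\theta-1)\sum_{\text{regular }a\to b\text{ in }K}Q(v,v^{ab})\,\frac{\psi_b-\psi_a}{\xi_a}.$$
We have $\mathcal D_\emptyset=0$. Since $\rho_{ab}\le T/p_*$, we also have $\mathcal D_S\le\Lambda^N$ for large $N$.

**Step 3: drift of a separating set.** Let $v$ be good, and let $S\ne\emptyset$ be separating. Then $\lambda_S>g\ge1$ and $R>\lambda_S+g$. Consequently,
$$\Gamma:=\frac{R-\lambda_S}{\lambda_S^2}\ge T^{-2},\qquad c_{ab}\ge p_*/2.$$
Moreover, $r_b'\le\bar r_b$ on $S\cup B$, and $r_b'\ge\bar r_be^{-4\Delta/T}$ on $B\cup H$. In particular, every adjacent move from an occupied sub-pattern into $B\cup H$ is regular. We now use Eq. (2) and Lemma 3 in three cases.

*Moves from $a\in S$ to $b\in B\cup H$.* Here $v_a\ge1$ and $r_a<\lambda_S-g$. Since $\lambda_S/(\lambda_S-g)\ge e^{g/T}$,
$$\rho_{ab}\ge\Gamma c_{ab}\,e^{g/T-4\Delta/T},\qquad Q(v,v^{ab})\ge(\Gamma c_{ab})^Ne^{2\theta-\varepsilon N}.$$
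As $\xi_a=e^\theta$, these moves contribute at most $-\Gamma^NJ_S\,e^{\theta-\varepsilon N}$ to the sum in $\mathcal D_S$.

*Moves from $a\in H$ to $b\in S\cup B$.* Here $r_a\ge\lambda_S$, so $\rho_{ab}\le\Gamma c_{ab}$. As $\xi_a=1$, these moves contribute at most $\Gamma^NJ_S\,\gamma^ne^{\varepsilon N}$.

*Moves from an occupied $a\in B$.* Put $\Gamma_a=(R-r_a)/(r_a\bar r_a)$. If $\psi_b>\psi_a$, then $b\in S\cup B$ and $Q(v,v^{ab})\le(\Gamma_ac_{ab})^Ne^{\varepsilon N}$. If $\psi_b<\psi_a$, then $b\in B\cup H$ and $Q(v,v^{ab})\ge(\Gamma_ac_{ab})^Ne^{-\varepsilon N}$. The contribution is at most
$$\frac{\Gamma_a^N}{\xi_a}\big(e^{\varepsilon N}\mathrm{in}(a)-e^{-\varepsilon N}\mathrm{out}(a)\big)=0.$$

The remaining moves do not change $\psi$. Using $\theta\ge(2n+3)\varepsilon N$ and Lemma 7, we obtain for large $N$
$$\mathcal D_S\le-\Gamma^N\gamma^nJ_S\le-\frac1n\Big(\frac{p_*}{2T^2}\Big)^N\le-2\Lambda^{-N}.\tag{6}$$

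**Step 4: stationarity.** Let $E$ be the event in the statement of the lemma. On $E$, the empty set is not separating. By Eq. (5), the non-empty separating sets then carry at least half of the weight $\omega$ for large $N$.

Insert $V$ into Eq. (3). Use Eqs. (5) and (6) at good vectors, the bound $\Lambda^N$ at the other vectors of $\Sigma$, and Lemma 3 for irregular moves. This gives
$$\Lambda^{-N}\pi(E)\le2^n\Lambda^NT^{-A^2N/4}+\Lambda^N\pi\big(\Sigma,\ v(B)>\Delta\big)+O(N)\,\delta^N,$$
which implies the stated bound for large $N$. ■
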